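# THE TWO-BARRIER PROBLEM FOR THE ORNSTEIN–UHLENBECK PARTICLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A free particle on the line has Ornstein–Uhlenbeck velocity, with positive friction. We find the joint law of the time, side and velocity of its exit from a bounded interval, as a Laplace transform in time built from one explicit infinite Cauchy matrix. For entry with the equilibrium flux distribution of velocities, this gives the occupation-time law $G$ that motivated Bingham and Pitts (1999). We prove that $G$ is never exponential, and that its Kolmogorov distance from the exponential family is bounded below uniformly in the parameters. The determinants of the matrix give the law of a range of the path, and satisfy a closed differential-difference equation. This yields a variational characterisation of the escape rate for every interval and, for long intervals, an explicit equation for it with exponentially small error.

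*Key words and phrases:* Integrated Ornstein–Uhlenbeck process, Kramers equation, exit time, Fredholm determinant, Bäcklund transformation, Milne length, infinite-server queue.

## 1. Introduction

We consider a particle whose position $X$ and velocity $V$ obey

$$dX_t=V_t\,dt,\qquad dV_t=-V_t\,dt+\sqrt2\,dW_t,\tag{1.1}$$

and its exit time $\tau=\inf\{t>0:X_t\notin(0,L)\}$. Any positive friction and noise level reduce to (1.1) by a change of units, so $L$ is the only parameter. When $X_0=0$ and $V_0$ has the flux density $ve^{-v^2/2}$, $v>0$, we write $T$ for $\tau$ and $G=G_L$ for its distribution function.

This is the service-time law in the particle-counting problem that led Bingham and Pitts (1999) to study estimation for the $M/G/\infty$ queue. They noted that no explicit form of $G$ was available, and asked how nearly exponential it is. We treat three problems.

I. *The exit law.* We obtain the transform of $(\tau,X_\tau,V_\tau)$ for every $L$ and every starting state, and hence that of $G$.

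II. *Exponentiality.* We show that $G_L$ is not exponential for any $L$, and does not become so along any sequence of values of $L$.

III. *The escape rate.* The tail of $G_L$ does decay at an exponential rate $\kappa(L)$. We characterise $\kappa(L)$ through a self-adjoint problem in one variable, and expand it to all orders as $L\to\infty$.

Two earlier lines of work are closest to ours.

A. *One barrier.* Marshall and Watson (1985) solved the half-line problem of Wang and Uhlenbeck (1945).

B. *Distant barriers.* Hagan, Doering and Levermore (1989*a*, 1989*b*) obtained exit-time asymptotics by formal singular perturbation.

To our knowledge, the exit-time law for two barriers at an arbitrary distance has not been found before. The main new structural fact is that raising the Laplace variable by the friction rate acts on the solution as a Bäcklund transformation. This is what solves Problem III.

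Section 2 contains the tools and Section 3 the background. Problem I is solved in Section 4 (Theorems 4.1 and 4.2) and Problem II in Section 5 (Theorem 5.1). The results on Problem III are stated in Section 6 (Theorems 6.1–6.4) and proved in Section 7. Section 8 contains some closing notes.

## 2. Theoretical preliminaries

We use these facts about the parabolic cylinder function $D_\nu$ (Olver *et al.* (2010), Chapter 12). It solves $D''+(\nu+\frac12-\frac14y^2)D=0$, and $D_\nu(y)\sim y^\nu e^{-y^2/4}$ as $y\to\infty$ with $|\arg y|\le\pi/2$. The Wronskian of $D_\nu(y)$ and $D_\nu(-y)$ is $\sqrt{2\pi}/\Gamma(-\nu)$, and

$$D_\nu(y)=\frac{e^{y^2/4}}{i\sqrt{2\pi}}\int_{1-i\infty}^{1+i\infty}e^{-yt+t^2/2}\,t^\nu\,dt.\tag{2.1}$$

For integers $n\ge0$ we have $D_n(y)=e^{-y^2/4}He_n(y)$, where $He_n$ is the monic Hermite polynomial. Moreover $\sup_{y\in\mathbb R}|D_n(y)|\le C\sqrt{n!}\,(n+1)^{-1/12}$ (Szegő (1975), §8.91).

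Unless stated otherwise, $s>0$ is fixed and constants may depend on it. Write $d\mu=e^{-v^2/2}dv$, and for $n\ge0$ put

$$q_n=\sqrt{n+s},\qquad N(z)=N_s(z)=(2\pi)^{1/4}\lim_{M\to\infty}\frac{e^{-2z\sqrt M}}{\sqrt{M!}\,M^{(s-z^2)/2}}\prod_{n=0}^M(z+q_n),$$

$$c_n=\frac{N(q_n)^2}{2\sqrt{2\pi}\,q_n\,n!},\qquad f_n(v)=\frac{e^{q_nv-q_n^2}\,He_n(2q_n-v)}{(2\sqrt{2\pi}\,q_n\,n!)^{1/2}}.$$

Consecutive terms in the limit have ratio $1+O(M^{-3/2})$, locally uniformly in $z$ and in complex $s$ with $\operatorname{Re}s>0$. So $N$ is entire, and its zeros are simple and lie at the points $-q_n$. Gauss's product for $\Gamma$ and the definition give

$$N(z)N(-z)=\frac{\sqrt{2\pi}}{\Gamma(s-z^2)},\qquad N_s(z)=(z+\sqrt s)\,N_{s+1}(z).\tag{2.2}$$

**PROPOSITION 2.1.** *As $z\to\infty$ in $\operatorname{Re}z\ge0$, locally uniformly in $\operatorname{Re}s>0$,*

$$\log N(z)=(z^2-s+\tfrac12)\log z-\tfrac12z^2+O(1/|z|).\tag{2.3}$$

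*Hence $N$ has finite order and $c_n\sim1/(4\pi q_n)$. For real $s>0$, $|f_n(v)|\le Cq_n^{-2/3}e^{v^2/4}$.*

PROOF. The function $x\mapsto\log(z+\sqrt x)$ has primitive $(x-z^2)\log(z+\sqrt x)-x/2+z\sqrt x$. Its second derivative is $O(|z|^{-1}|x|^{-3/2})$ on $s+[0,\infty)$. The trapezoidal rule and Stirling's formula therefore give

$$\log N(z)=(z^2-s+\tfrac12)\log(z+\sqrt s)-z\sqrt s-\tfrac12(z^2-s)+O(1/|z|),$$

which expands to (2.3). The other claims follow from (2.2), Stirling's formula and the Hermite bound. □

Let $\mathcal V$ be the space of functions on $\mathbb R$ with $\mathcal E(F):=\int(|F'|^2+s|F|^2)\,d\mu<\infty$.

**PROPOSITION 2.2.** *Each $F\in\mathcal V$ satisfies $|F(v)|\le Ce^{v^2/4}\mathcal E(F)^{1/2}$. If $F$ is even then, in $\mathcal V$,*

$$F(v)=\sum_nF_n\{f_n(v)+f_n(-v)\},\qquad F_n=\int vF(v)f_n(v)\,d\mu.$$

*The coefficients of $F\equiv1$ are*

$$\varepsilon_n=s\left(\frac{\sqrt{2\pi}\,q_n^{2n-3}e^{-q_n^2}}{2\,n!}\right)^{1/2}=O(q_n^{-2}).$$

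PROOF. With $F=e^{v^2/4}g$ we have $\mathcal E(F)=\int\{|g'|^2+(v^2/4-\frac12+s)|g|^2\}dv$. This is equivalent to $\int\{|g'|^2+(1+v^2)|g|^2\}dv$, and the pointwise bound follows.

It follows also that the form $\int v|F|^2d\mu$ is represented by a compact, injective, self-adjoint operator on $\mathcal V$. So $\mathcal V$ has an orthogonal basis of solutions of

$$F''-vF'+(qv-s)F=0,\qquad q\in\mathbb R.\tag{2.4}$$

For $g$ this is the harmonic oscillator equation centred at $2q$. Hence $q=\pm q_n$ and $F$ is a multiple of $f_n(\pm v)$. Since $\int vf_n^2\,d\mu=1$, the coefficients are as stated.

Integrating (2.4) against $\mu$ gives $q_n\varepsilon_n=s\int f_n\,d\mu$. Finally, $\int e^{qv-q^2}He_n(2q-v)\,d\mu=\sqrt{2\pi}\,e^{-q^2/2}q^n$. □

Next define

$$\Psi(z,v)=e^{v^2/4}D_{z^2-s}(v+2z)/N(z),\qquad\psi(z)=\Psi(z,0).$$

As a function of $v$, $\Psi$ solves (2.4) with $q=-z$. It is bounded on $v\ge0$ if $\operatorname{Re}z>0$ or $z=0$. For these $z$, optional stopping at the first zero $T_0$ of $V$ gives

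$$\Psi(z,w)=\psi(z)\,E_{0,w}\exp(-sT_0-zX_{T_0}),\qquad w\ge0.\tag{2.5}$$

Here $E_{x,v}$ refers to the start $(X_0,V_0)=(x,v)$.

The next result is a form of the half-range identity behind the solution of Marshall and Watson (1985). We include a proof, as we need it pointwise.

**PROPOSITION 2.3.** *For $z\ge0$ and $w\ge0$, we have $\psi(z)>0$ and*

$$\Psi(z,w)=\sum_n\frac{\sqrt{c_n}\,f_n(w)}{z+q_n}.\tag{2.6}$$

PROOF. *Step 1: the right half-plane.* Let $z\to\infty$ on a ray $\arg z=\vartheta$, $|\vartheta|<\pi/2$. Putting $t=z(1+u)$ in (2.1) gives

$$D_{z^2-s}(2z)=\frac{z^{z^2-s+1}e^{-z^2/2}}{i\sqrt{2\pi}}\int e^{z^2\chi(u)}(1+u)^{-s}du,\qquad\chi(u)=\int_0^u\frac{y^2\,dy}{1+y}.$$

Take as contour the two rays $\arg u=\alpha_\pm=\frac25(\pm\pi-2\vartheta)$. In the $t$-plane they stay in $\operatorname{Re}t>0$ and have directions $(\pm2\pi+\vartheta)/5$, in which $e^{t^2/2}$ decays. So the deformation is allowed.

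On these rays the argument of $z^2y^2dy/(1+y)$ lies within $|\alpha_\pm|/2<2\pi/5$ of $\pm\pi$. Thus $\operatorname{Re}z^2\chi(u)\le-c|z|^2\min(|u|^3,|u|^2)$. Put $u=z^{-2/3}\xi$. By dominated convergence the integral is asymptotic to $z^{-2/3}\int e^{\xi^3/3}d\xi=2\pi i\operatorname{Ai}(0)z^{-2/3}$. With (2.3),

$$\psi(z)\sim\sqrt{2\pi}\operatorname{Ai}(0)\,z^{-1/6}.\tag{2.7}$$

By (2.5), $\Psi(z,w)\to0$ on the ray. Also by (2.5), $\psi$ has no zero on $[0,\infty)$, so it is positive there.

*Step 2: the left half-plane.* For non-real $z$, let $F(v)=\psi(-z)\Psi(z,v)$ for $v\ge0$, and $F(v)=\psi(z)\Psi(-z,-v)$ for $v\le0$. Then $F\in\mathcal V$, and $F$ solves (2.4) with $q=-z$ away from $0$. The Wronskian and (2.2) give $F'(0-)-F'(0+)=1$. Integrating by parts,

$$\mathcal E(F)+z\int v|F|^2d\mu=\overline{F(0)}.$$

Multiply by $\bar z$ and take imaginary parts to get $|\operatorname{Im}z|\,\mathcal E(F)\le|z||F(0)|$. By Proposition 2.2, $|F(w)|\le Ce^{w^2/4}|z|/|\operatorname{Im}z|$. With (2.7), this shows that $\Psi(z,w)=O(|z|^{1/6})$ on every non-real ray in the open left half-plane.

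*Step 3.* We have $\sum\sqrt{c_n}|f_n(w)|/q_n\le Ce^{w^2/4}\sum q_n^{-13/6}<\infty$. So the series in (2.6) is meromorphic, and tends to zero on every ray other than the negative axis.

By (2.2), $N'(-q_n)N(q_n)=(-1)^n2\sqrt{2\pi}\,q_nn!$. Hence $\Psi(\cdot,w)$ has residue $\sqrt{c_n}f_n(w)$ at $-q_n$, and the difference $\Xi$ of the two sides of (2.6) is entire.

The product $N\Xi$ has finite order, by (2.1) and the bound

$$|N(z)/(z+q_n)|\le(1+|z|)\,q_n^{-1}\max_{|y|\le|z|+2}|N(y)|.$$

So $\Xi$ has finite order. It is $O(|z|^{1/6})$ on every ray off the axes. The Phragmén–Lindelöf principle, applied in finitely many narrow sectors, extends this bound to the plane. Thus $\Xi$ is constant, and Step 1 shows that the constant is zero. □

We now introduce the matrices, indexed by $m,n\ge0$:

$$H_{mn}=\frac{\sqrt{c_mc_n}}{q_m+q_n},\qquad P=\operatorname{diag}(q_n),\qquad B=e^{-LP/2},\qquad K=BHB.$$

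If $r_n=O(q_n^{-2/3})$, the series defining $Hr$ converge absolutely and $Hr$ is bounded. We write $\langle a,b\rangle=\sum a_nb_n$. Taking $z=q_m$ in (2.6) gives

$$f_m(-w)=\sum_nH_{mn}f_n(w),\qquad w\ge0.\tag{2.8}$$

The matrix $K$ is positive semi-definite, because $1/(p+q)=\int_0^\infty e^{-(p+q)t}dt$, and it has finite trace.

We also have $\|K\|<1$ on $\ell^2$. Indeed, the positive vector $h=(f_n(0))$ satisfies $Hh=h$, so $K(Bh)<Bh$ in every coordinate. Pairing this with a non-negative top eigenvector of $K$ proves the claim.

So $I\pm K$ are invertible, and $\Delta_\pm(s,L):=\det(I\pm K)>0$. Cauchy's determinant formula gives

$$\Delta_\pm(s,L)=\sum_{J}\ \prod_{n\in J}\frac{\pm c_ne^{-q_nL}}{2q_n}\prod_{\substack{m,n\in J\\m<n}}\left(\frac{q_m-q_n}{q_m+q_n}\right)^2,\tag{2.9}$$

where $J$ runs over the finite subsets of $\{0,1,\dots\}$.

Finally, let $S_L(t)=P_{L/2,0}(\tau>t)$.

**PROPOSITION 2.4.** (i) *$P_{x,v}(\tau>t)\le S_L(t)$ for $0<x<L$, and $E_{x,v}\tau$ is bounded on $[0,L]\times\mathbb R$.*

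(ii) *The limit $\kappa(L)=-\lim_{t\to\infty}t^{-1}\log S_L(t)$ exists, and $S_L(t)\ge e^{-\kappa(L)t}$. The function $\kappa$ is continuous and strictly decreasing, with $0<\kappa(L)\le\pi^2/L^2$.*

(iii) *$t^{-1}\log(1-G_L(t))\to-\kappa(L)$ as $t\to\infty$.*

PROOF. We have $X_t=x+v(1-e^{-t})+X^0_t$, where $X_t^0=\sqrt2\int_0^te^{u-t}W_u\,du$. Shifting a centred Gaussian measure cannot increase the mass of a symmetric convex set (Anderson (1955)). This gives the inequality in (i).

By the Markov property, $S_L$ is therefore submultiplicative, and $S_L(1)<1$. This gives the rest of (i), the existence and positivity of $\kappa$, and the lower bound on $S_L$.

The bound $\pi^2/L^2$ follows from $\sup|X^0|\le\sqrt2\sup|W|$. Gaussian measures are log-concave (Borell (1974)), so $\kappa$ is convex. A positive convex function tending to zero is continuous and strictly decreasing.

For (iii), first $1-G_L(t)\le S_L(t-1)$. In the other direction, $V$ has full support among continuous paths from $V_0$. So with positive probability $T>1$ and $|X_1-L/2|+|V_1|<\epsilon/2$. Hence $1-G_L(t)\ge c_\epsilon S_{L-\epsilon}(t)$, and we let $\epsilon\downarrow0$. □

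## 3. Applied background and related exit problems

In physical units the velocity obeys $dV=-\beta V\,dt+c\,dW$, and the diffusion coefficient is $D=c^2/(2\beta^2)$. Measuring time in units of $1/\beta$, a window $[a,b]$ corresponds to $L=(b-a)\sqrt{\beta/D}$.

In equilibrium, particles cross a wall at a rate proportional to their speed. Entry speeds therefore have the Maxwell density weighted by $v$, which is our choice for $G$. Theorem 4.1 covers any other entry law.

Bingham and Dunham (1997) analysed the count in the window under an exponential approximation to $G$, and Bingham and Pitts (1999) designed estimators to examine that approximation. We study the law of a single visit, and do not address the dependence created by particles that return.

Half-range completeness for the Kramers equation is due to Beals and Protopopescu (1983). The extrapolation length $-\zeta(\frac12)$, called the Milne length, appears in Marshall and Watson (1985) and in Hagan *et al.* (1989*a*, 1989*b*). Hesse (1991) gives approximations for one barrier. For bounded domains, Lelièvre, Ramil and Reygner (2022) prove existence of a principal eigenvalue and a quasi-stationary law, and Ramil (2022) gives two-sided estimates. Without friction, the mean exit time is known (Masoliver and Porrà (1995)), and Burkhardt (1997) computed the escape rate numerically from an exact integral equation. See Burkhardt (2016) for a survey of that case.

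Three of our devices have precedents. Linear systems of Cauchy type describe two-sided exit for meromorphic Lévy processes (Kuznetsov, Kyprianou and Pardo (2012)). Observing the position only at zeros of the velocity is used by Khoshnevisan and Shi (1998), among others. Finite sums of the form (2.9) are the multi-soliton determinants of Kay and Moses (1956) and Hirota (1971), and the algebra in Lemma 7.1 belongs to that theory.

## 4. The exit law: solution via the half-range identity

Let $\sigma_\pm=1$ if $X_\tau=0$, and $\sigma_\pm=\pm1$ if $X_\tau=L$. The sign of $V_\tau$ is fixed by the side of exit. So the expectations in (4.2) below determine the joint law of $(\tau,X_\tau,V_\tau)$.

**THEOREM 4.1.** *Let $s,L>0$, $x\in[0,L]$ and $v\in\mathbb R$. Put*

$$r^\pm_n=e^{-q_nx}f_n(-v)\pm e^{-q_n(L-x)}f_n(v),\qquad b^\pm=r^\pm\mp B(I\pm K)^{-1}BHr^\pm.\tag{4.1}$$

*Then for every even $F\in\mathcal V$,*

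$$E_{x,v}\big[e^{-s\tau}\sigma_\pm F(V_\tau)\big]=\sum_nF_n\,\big((I+H)b^\pm\big)_n.\tag{4.2}$$

*In particular, with $\delta=(I+H)\varepsilon$, we have $E_{x,v}[e^{-s\tau}\sigma_\pm]=\langle\delta,b^\pm\rangle$.*

PROOF. The function $(\partial_v^2-v\partial_v)e^{v^2/3}$ is bounded above. By Itô's formula and Fatou's lemma,

$$\sup_tE_{x,v}\exp(V_{t\wedge\tau}^2/3)\le e^{v^2/3}+C\,E_{x,v}\tau<\infty.\tag{4.3}$$

By (2.4), the processes

$$e^{-st}\{e^{-q_nX_t}f_n(-V_t)\pm e^{-q_n(L-X_t)}f_n(V_t)\}$$

are local martingales. By (4.3) and Proposition 2.1, they are uniformly integrable up to time $\tau$. Define

$$a_n=E_{x,v}[e^{-s\tau}\sigma_\pm f_n(-|V_\tau|)],\qquad b_n=E_{x,v}[e^{-s\tau}\sigma_\pm f_n(|V_\tau|)].$$

Both are $O(q_n^{-2/3})$. We have $V_\tau\le0$ on exit at $0$, and $V_\tau\ge0$ on exit at $L$. Optional stopping therefore gives

$$r^\pm=b\pm B^2a.$$

On the other hand, (2.8) and dominated convergence give $a=Hb$. Hence $(I\pm K)Ba=BHr^\pm$, with $Ba\in\ell^2$. It follows that $b=b^\pm$ and $a=Hb^\pm$.

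By (4.3) and Proposition 2.2, the left side of (4.2) is a continuous functional of $F\in\mathcal V$. Expanding $F$ gives (4.2).

Finally $\varepsilon_n=O(q_n^{-2})$ implies $\delta_n=O(q_n^{-3/2})$. So for $F\equiv1$ the double sum converges absolutely and may be rearranged. □

**THEOREM 4.2.** *For all $s,L>0$, the occupation-time law satisfies*

$$\int_0^\infty e^{-st}dG_L(t)=1-\langle\delta,\varepsilon\rangle+\langle B\delta,(I+K)^{-1}B\delta\rangle.\tag{4.4}$$

*The contribution of particles that cross the interval is*

$$E[e^{-sT};X_T=L]=\langle B\delta,(I-K^2)^{-1}B\delta\rangle.$$

PROOF. Let $u^\pm(v)=E_{0,v}[e^{-s\tau}\sigma_\pm]$. This equals $1$ for $v<0$, so

$$1-E[e^{-sT}\sigma_\pm]=-\int_{\mathbb R}v\,u^\pm(v)\,d\mu.$$

By Theorem 4.1, $u^\pm(v)$ is a linear function of $r^\pm$, continuous in the norm $\sup_nq_n^{2/3}|r_n|$. That norm is $O(e^{v^2/4})$, so we may integrate $r^\pm$ first. This gives

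$$-\int v\,r^\pm\,d\mu=(I\mp B^2)\varepsilon.$$

Now $BH(I\mp B^2)\varepsilon=B\delta-(I\pm K)B\varepsilon$. Substituting in (4.1),

$$1-E[e^{-sT}\sigma_\pm]=\langle\delta,\varepsilon\rangle\mp\langle B\delta,(I\pm K)^{-1}B\delta\rangle.$$

The upper sign gives (4.4). Half the difference of the two identities gives the second formula. □

*Remark.* The term $1-\langle\delta,\varepsilon\rangle$ is the limit as $L\to\infty$, that is, the one-barrier answer. The last term of (4.4) is the whole effect of the second barrier.

## 5. Exponentiality: approach via short visits

**THEOREM 5.1.** (i) *For no $L>0$ does $G_L$ agree on an interval $[0,t_0)$ with a function analytic at $0$. In particular $G_L$ is neither exponential nor of phase type.*

(ii) *We have*

$$\inf_{L>0}\ \inf_{\theta>0}\ \sup_{t\ge0}\big|G_L(t)-(1-e^{-\theta t})\big|>0.$$

PROOF. (i) Let $T_\infty$ be the time of first return of $X$ to $0$ under the flux entry law, and let $G_\infty$ be its distribution function. We show that $G_\infty$ is analytic at $0$.

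Let $Y=v+\sqrt2W$. By Girsanov's theorem, the law of $V$ on $[0,t]$ has density

$$\exp\Big\{\frac t2-\frac{Y_t^2-v^2}4-\frac14\int_0^tY^2\Big\}$$

with respect to that of $Y$. Brownian scaling, with $v=u\sqrt t$, gives

$$G_\infty(t)=t\int_0^\infty E_{Y_0=u}\Big[\exp\Big\{\frac t2-\frac{t(u^2+Y_1^2)}4-\frac{t^2}4\int_0^1Y^2\Big\};\ \mathcal A\Big]u\,du.$$

Here $\mathcal A$ is the event that $\int_0^yY=0$ for some $y\in(0,1]$.

On $\mathcal A$ the path $Y$ has a zero, so $u\le\xi:=\sup_{[0,1]}|Y-u|$. The law of $\xi$ does not depend on $u$ and has a Gaussian tail. For complex $|t|\le t_0\le1$, the integrand is bounded by $u\,1_{\{u\le\xi\}}\exp\{Ct_0(1+\xi^2)\}$. This is integrable for small $t_0$, which proves analyticity.

Now $G_L(t)-G_\infty(t)=P(T\le t<T_\infty)$. This is positive for every $t>0$, because the entry speed is unbounded. It is $O(e^{-c/t^2})$ as $t\downarrow0$, because the event requires $\sup_{[0,t]}V\ge L/t$. No function analytic at $0$ has both properties.

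(ii) Suppose not. Then $\theta_jT_{L_j}$ converges in law to a standard exponential variable, for some sequences $\theta_j$ and $L_j$. We may assume $L_j\to L_0\in[0,\infty]$. By convergence of types, every finite positive limit in law of rescalings of $T_{L_j}$ must be exponential. We exclude each case.

If $0<L_0<\infty$, then $G_{L_j}\to G_{L_0}$ weakly by (4.4), contradicting (i).

If $L_0=0$, then $T_{L_j}/L_j\to1/V_0$ almost surely, and $1/V_0$ is not exponential.

If $L_0=\infty$, then $T_{L_j}\to T_\infty$. This limit is finite, because $X+V$ is a Brownian motion and $V_t=O(\sqrt{\log t})$. It is not exponential, since by Proposition 2.4 its tail decays more slowly than every exponential. □

## 6. The escape rate: results

The determinants (2.9) have a direct probabilistic meaning. Start with $V_0=0$, and let $t_*$ be the last zero of $V$ before an independent exponential time of rate $s$. Let $R$ be the range of $X$ over $[0,t_*]$, that is, its maximum minus its minimum.

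We also need a version that makes sense for negative $s$. Let $p_t=\{2\pi(1-e^{-2t})\}^{-1/2}$ be the transition density of $V$ from $0$ to $0$. Put

$$\lambda_L(t)=p_t\,P(\text{range of }X\text{ over }[0,t]\le L\mid V_0=V_t=0),$$

$$\Lambda(s,L)=\int_0^\infty e^{-st}\lambda_L(t)\,dt,\qquad s\in\mathbb R.$$

For $s>0$ write

$$\rho(s)=\int_0^\infty e^{-st}p_t\,dt=\frac{\Gamma(s/2)}{2\sqrt2\,\Gamma((s+1)/2)},\qquad\eta_s(L)=\frac{\Delta_-(s,L)}{\Delta_+(s,L)}.$$

**THEOREM 6.1.** *For $s,L>0$,*

$$P(R\le L)=\eta_s(L)^2,\qquad\Lambda(s,L)=\rho(s)\,\eta_s(L)^2.$$

The next theorem gives a closed equation for $\Lambda$, in which no special function appears.

**THEOREM 6.2.** *Let $L>0$. Then $\Lambda(s,L)$ is finite exactly when $s>-\kappa(L)$, and for all such $s$,*

$$\sqrt{\frac{\Lambda(s,L)}{\Lambda(s+1,L)}}=1+\int_0^L\Big\{\frac1{4\Lambda(s+1,\ell)}-s\,\Lambda(s,\ell)\Big\}\,d\ell.\tag{6.1}$$

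Given $\Lambda(s+1,\cdot)$, this is a Riccati initial-value problem for the left side. Starting from Theorem 6.1, finitely many such steps reach any $s>-\kappa(L)$.

The generator of (1.1) is degenerate and is not self-adjoint. Nevertheless (6.1) leads to a Rayleigh principle. For $\theta<\kappa(L)+1$ put

$$Q(\theta,L)=\inf_\varphi\frac{\varphi(0)^2+4\int_0^L\varphi'(\ell)^2\,\Lambda(1-\theta,\ell)\,d\ell}{\int_0^L\varphi(\ell)^2\,\Lambda(1-\theta,\ell)\,d\ell},$$

where $\varphi$ runs over the non-zero real absolutely continuous functions on $[0,L]$.

**THEOREM 6.3.** *For every $L>0$, the escape rate $\kappa(L)$ is the least positive solution of $Q(\theta,L)=\theta$.*

If $L>\pi$ then $\kappa(L)<1$, so the weight needed here comes directly from Theorem 6.1.

**THEOREM 6.4.** *Let $k=\sqrt{\kappa(L)}$ and $L_*=L-2\zeta(\frac12)$. As $L\to\infty$,*

$$kL_*-2\sum_{n=1}^\infty\Big(\arcsin\frac k{\sqrt n}-\frac k{\sqrt n}\Big)=\pi+O(e^{-L}).\tag{6.2}$$

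*This determines $\kappa(L)$ to all orders in $1/L$. In particular,*

$$\kappa(L)=\frac{\pi^2}{L_*^2}+\frac{2\pi^4\zeta(\frac32)}{3L_*^5}+O(L^{-7}).$$

The leading term is the diffusion approximation with each wall moved outwards by the Milne length.

## 7. The escape rate: proofs

### 7.1 *Preliminaries*

In this subsection all matrices are finite principal sections, and a prime denotes $\partial/\partial L$. Put $\omega_n=\sqrt{c_n}\,e^{-q_nL/2}$. Then

$$\omega'=-\tfrac12P\omega,\qquad K'=-\tfrac12\omega\omega^{\mathsf T},\qquad PK+KP=\omega\omega^{\mathsf T}.\tag{7.1}$$

Write $\eta=\Delta_-/\Delta_+$, $\gamma=\eta'/\eta$ and $y_\pm=(I\pm K)^{-1}\omega$. For real $z$ with $P+z$ invertible, put

$$j_\pm(z)=1\mp\langle(P+z)^{-1}\omega,\,y_\pm\rangle.$$

Let $\Theta_\pm(z)$ be the sum (2.9) with each $c_n$ multiplied by $(q_n-z)/(q_n+z)$.

**LEMMA 7.1.** *We have*

(i) $\Theta_\mp(z)=\Delta_\pm\,j_\pm(z)$;

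(ii) $j_\pm'=\pm\gamma j_\pm+\frac z2(j_\pm-j_\mp)$;

(iii) $\langle P^{-1}\omega,(I+K)^{-1}P^{-1}\omega\rangle'=\frac12(\eta^2-1)$.

PROOF. Let $\xi=(P+z)^{-1}\omega$. By (7.1),

$$(P-z)K(P+z)^{-1}=-K+\omega\xi^{\mathsf T}.$$

Expanding in principal minors gives $\Theta_\mp(z)=\det(I\pm K\mp\omega\xi^{\mathsf T})$, which is (i).

By (7.1) again, $\gamma=\frac12\langle\omega,y_++y_-\rangle$ and

$$(I\pm K)Py_\mp=P\omega\pm\langle\omega,y_\mp\rangle\,\omega.$$

Hence

$$y_\pm'=\pm\tfrac12\langle\omega,y_\pm\rangle y_\pm-\tfrac12(I\pm K)^{-1}P\omega=\pm\gamma y_\pm-\tfrac12Py_\mp.$$

Since $\xi'=-\frac12P\xi$ and $P\xi=\omega-z\xi$, we get $\langle\xi,y_\pm\rangle'=-\gamma j_\pm+\frac z2(j_--j_+)$. This is (ii).

Finally, (i) at $z=0$ shows that $U:=\langle P^{-1}\omega,y_+\rangle=1-\eta$. By (7.1), the derivative in (iii) is $-U+\frac12U^2=\frac12(\eta^2-1)$. □

Finite sections of $K$ converge in trace norm, locally uniformly in $L>0$. So (iii), in integrated form, holds for the infinite matrix, and may be differentiated again by continuity. The same applies to (7.3) below.

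### 7.2 *Proof of Theorem 6.1*

Start at $(x,0)$. The path leaves $(0,L)$ by time $t_*$ exactly when $V$ has a zero between $\tau$ and the exponential time. By the strong Markov property, (2.5) and (2.6), this has probability

$$\frac{E_{x,0}[e^{-s\tau}\Psi(0,|V_\tau|)]}{\psi(0)}=\frac{\langle P^{-1}\sqrt c,\,b^+\rangle}{\psi(0)},$$

where $\sqrt c=(\sqrt{c_n})$. The complementary probability integrates over $x\in(0,L)$ to $E(L-R)^+$.

Recall that $h=(f_n(0))$. Then $\int_0^Lr^+dx=2(I-B^2)P^{-1}h$. Partial fractions in (2.6), with $w=0$, give

$$HP^{-1}h=P^{-1}(\psi(0)\sqrt c-h).$$

Consequently

$$BH\int_0^Lr^+dx=2\psi(0)P^{-1}\omega-2(I+K)BP^{-1}h,$$

and (4.1) yields

$$\int_0^Lb^+dx=2P^{-1}h-2\psi(0)\,B(I+K)^{-1}P^{-1}\omega.$$

Therefore

$$E(L-R)^+=L-C_s+2\langle P^{-1}\omega,(I+K)^{-1}P^{-1}\omega\rangle,$$

where $C_s$ does not depend on $L$. Differentiating and using Lemma 7.1(iii) gives $P(R\le L)=\eta_s(L)^2$.

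For the second formula we use the last-exit decomposition of a recurrent diffusion (see Salminen, Vallois and Yor (2007)). It states that $t_*$ has density $e^{-st}p_t/\rho(s)$, and that given $t_*=t$ the path of $V$ on $[0,t]$ is the bridge from $0$ to $0$. Thus $P(R\le L)=\Lambda(s,L)/\rho(s)$. □

### 7.3 *Proof of Theorem 6.2*

*Step 1: positive $s$.* Put $q=q_0=\sqrt s$. The system with parameter $s+1$ has exponents $q_1,q_2,\dots$. By (2.2), its weight at $q_n$ is

$$\frac{n\,c_n}{(q_n+q)^2}=c_n\,\frac{q_n-q}{q_n+q}.$$

From now on, $\Theta_\pm$, $j_\pm$ and $\gamma$ refer to the system with parameter $s+1$. Splitting (2.9) according to whether $0\in J$ gives

$$\Delta_\pm(s,L)=\Theta_\pm(-q)\pm\frac{c_0e^{-qL}}{2q}\,\Theta_\pm(q).\tag{7.2}$$

Truncate both systems at the same exponent. By Lemma 7.1(i),

$$Z_\pm:=\frac{\Delta_\mp(s,L)}{\Delta_\pm(s+1,L)}=j_\pm(-q)\mp\frac{c_0e^{-qL}}{2q}\,j_\pm(q).$$

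By Lemma 7.1(ii), each of the two terms on the right solves the linear system

$$Z_\pm'=\pm\gamma Z_\pm-\tfrac q2(Z_\pm-Z_\mp).$$

So $Z=Z_+/Z_-=\eta_s\eta_{s+1}$ satisfies $Z'=2\gamma Z+\frac q2(1-Z^2)$. As $\gamma=\eta_{s+1}'/\eta_{s+1}$, this says

$$\Big(\frac{\eta_s}{\eta_{s+1}}\Big)'=\frac{\sqrt s}2\Big(\frac1{\eta_{s+1}^2}-\eta_s^2\Big).\tag{7.3}$$

We now remove the truncation. (Equation (7.3) has the form of the classical Bäcklund transformation for the modified Korteweg–de Vries equation; see Wadati (1974).)

Since $\rho(s)\rho(s+1)=1/(4s)$, Theorem 6.1 turns (7.3) into

$$\left[\sqrt{\frac{\Lambda(s,\ell)}{\Lambda(s+1,\ell)}}\,\right]_{\ell=L_0}^{\ell=L}=\int_{L_0}^L\Big\{\frac1{4\Lambda(s+1,\ell)}-s\Lambda(s,\ell)\Big\}d\ell\tag{7.4}$$

for $0<L_0<L$ and $s>0$.

*Step 2: finiteness.* For $\epsilon>0$ and $0<u<t$,

$$p_tS_L(t)\le\lambda_L(t)\le p_u\,(1+L/\epsilon)\,S_{L+\epsilon}(t-u).\tag{7.5}$$

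For the lower bound, write $X^0$ as its version conditioned on $V_t=0$ plus an independent Gaussian term, and apply Anderson's inequality.

For the upper bound, apply the Markov property at time $t-u$, and bound the transition density of $V$ over time $u$ by $p_u$. A path of range at most $L$ fits inside $(0,L+\epsilon)$ for a set of starting points of length at least $\epsilon$. Integrating Proposition 2.4(i) over the starting point completes the bound.

By (7.5) and Proposition 2.4(ii), $\Lambda(\cdot,L)$ is analytic on $\operatorname{Re}s>-\kappa(L)$, and $\Lambda(s,L)\uparrow\infty$ as $s\downarrow-\kappa(L)$.

*Step 3: continuation.* Fix a real $s_0>-\kappa(L)$. Since $\lambda_\ell$ increases with $\ell$, the functions $\Lambda(\cdot,\ell)$ with $L_0\le\ell\le L$ are uniformly bounded near $s_0$ and near $s_0+1$. They are also uniformly bounded below at those two points.

So they are uniformly bounded away from zero in complex neighbourhoods of those points. Both sides of (7.4) are therefore real-analytic on $s>-\kappa(L)$, and (7.4) holds there.

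*Step 4: the initial value.* Fix $u>0$ and a real $s$, and let $\ell\downarrow0$. We have $S_{2\ell}(u)\le C_u\ell$. By submultiplicativity and (7.5) with $\epsilon=\ell$,

$$\int_{3u}^\infty e^{-st}\lambda_\ell(t)\,dt=O(\ell^2).$$

On the other hand $S_\ell(\ell)\ge P_{0,0}(\sup_{[0,\ell]}|V|<\frac12)\to1$, so $\int_0^\ell\lambda_\ell(t)\,dt\ge c\ell$.

Hence all limit points of $\Lambda(s,\ell)/\Lambda(s+1,\ell)$ lie in $[1,e^{3u}]$. As $u$ is arbitrary, the ratio tends to $1$. Letting $L_0\downarrow0$ in (7.4) proves (6.1). By monotone convergence, it also shows that $1/\Lambda(s+1,\cdot)$ is integrable on $(0,L)$. □

### 7.4 *Proof of Theorem 6.3*

Let $0\le\theta\le\kappa(L)$. For $0<\ell<L$ put

$$w(\ell)=\Lambda(1-\theta,\ell),\qquad u(\ell)=\{w(\ell)/\Lambda(-\theta,\ell)\}^{1/2}.$$

These are finite and positive, because $\kappa$ is strictly decreasing. Also $w$ is bounded and $1/w$ is integrable. By (6.1),

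$$u'=-\frac{u^2}{4w}-\theta w,\qquad u(0)=1.$$

If $\theta<\kappa(L)$, then $u(L-)>0$.

If $\theta=\kappa(L)$, then $u(L-)=0$. Indeed, $R$ has no atoms by Theorem 6.1, so $\lambda_\ell(t)\uparrow\lambda_L(t)$ for almost every $t$ as $\ell\uparrow L$. Thus $\Lambda(-\theta,\ell)\uparrow\Lambda(-\kappa(L),L)=\infty$.

Integrating $(u\varphi^2)'$ over $(0,L)$ gives, whenever $\int w\varphi'^2<\infty$,

$$\varphi(0)^2+4\int_0^Lw\varphi'^2-\theta\int_0^Lw\varphi^2=u(L-)\varphi(L)^2+4\int_0^Lw\Big(\varphi'-\frac{u\varphi}{4w}\Big)^2.\tag{7.6}$$

Let $\varphi_0(\ell)=\exp\int_0^\ell u/(4w)$. This is bounded, is at least $1$, and has $\int w\varphi_0'^2<\infty$.

For $\theta=\kappa(L)$, the right side of (7.6) is non-negative and vanishes at $\varphi_0$. So $Q(\theta,L)=\theta$.

For $\theta<\kappa(L)$, write $\varphi=g\varphi_0$. The right side of (7.6) is at least $u(L-)g(L)^2+4\int wg'^2$. By the Cauchy–Schwarz inequality and the integrability of $1/w$, this is at least $c\sup g^2\ge c'\int w\varphi^2$, with $c'>0$ independent of $\varphi$. So $Q(\theta,L)>\theta$. □

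### 7.5 *Proof of Theorem 6.4*

Let $s=q^2$. By (2.2),

$$\frac{c_0}{2q}=\frac{N_{s+1}(q)}{N_{s+1}(-q)}=\lim_{M\to\infty}e^{-4q\sqrt M}\prod_{n=1}^M\frac{q_n+q}{q_n-q}=e^{2A(q)},$$

where

$$A(q)=\zeta(\tfrac12)\,q+\sum_{n\ge1}\Big(\operatorname{arsinh}\frac q{\sqrt n}-\frac q{\sqrt n}\Big).$$

Here we used $\sum_{n\le M}n^{-1/2}-2\sqrt M\to\zeta(\frac12)$.

Now let $q$ be complex, with $|q|<\frac12$. For $m,n\ge1$ we have $|q_m-q_n|\le|q_m+q_n|$. By Proposition 2.1, the series $\Theta_\pm(q)$ and $\Theta_\pm(-q)$ converge locally uniformly. So (7.2) continues $\Delta_\pm$ analytically in $q$ to this disc.

The identity

$$\Lambda(q^2,L)\,\Delta_+^2=\rho(q^2)\,\Delta_-^2$$

therefore holds on the connected set $\{0<|q|<\frac12,\ \operatorname{Re}q^2>-\kappa(L)\}$.

Take $L>2\pi$, so that $k\le\pi/L<\frac12$. Let $q$ approach $ik$ from below along the imaginary axis. The right side stays bounded while $\Lambda\to\infty$. Hence $\Delta_+=0$ at $q=ik$, that is,

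$$\Theta_+(-ik)+e^{2A(ik)-ikL}\,\Theta_+(ik)=0.$$

At this point $q_n=\sqrt{n-k^2}$ for $n\ge1$. Since $k\le\pi/L$, we have $\Theta_+(\pm ik)=1+O(e^{-L})$.

The left side of (6.2) is the real number $kL+2iA(ik)$. So it equals $\pi+O(e^{-L})$ modulo $2\pi$. It also equals $kL+O(1/L)$, with $0<kL\le\pi$. This proves (6.2).

Expanding the arcsine gives $kL_*-\frac13\zeta(\frac32)k^3+O(k^5)=\pi+O(e^{-L})$, from which the last assertion follows. □

## 8. Concluding notes

*Note 1.* A constant force $g$, such as gravity, is also covered. By Girsanov's theorem, adding the drift $g\,dt$ to $dV$ multiplies the law of the path up to $\tau$ by

$$\exp\{g(X_\tau+V_\tau-x-v)/2-g^2\tau/4\}.$$

One then applies Theorem 4.1 with $s+g^2/4$ in place of $s$, and with $F(v)=e^{\pm g|v|/2}$.

*Note 2.* If the weight in $Q$ is replaced by the constant $\rho(1)=\sqrt{\pi/8}$, the minimum is $k^2$, where $k$ is the least positive root of $k\tan(kL/2)=\sqrt{2/\pi}$. This is the diffusion approximation with a radiation boundary condition. Theorem 6.3 identifies a weight that makes it exact for the escape rate.

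*Note 3.* The proof of Theorem 5.1(ii) uses compactness and gives no value for the infimum, which may be small. As a numerical indication only, dropping the error term in (6.2) gives $\kappa(5)\approx0.163$. Little's formula gives $ET=L\sqrt{\pi/2}$, whose reciprocal at $L=5$ is about $0.160$. The two would coincide for an exponential law. We have not determined the width at which $G_L$ is closest to exponential.

## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities, *Proc. Amer. Math. Soc.*, **6**, 170–176.

Beals, R. and Protopopescu, V. (1983). Half-range completeness for the Fokker–Planck equation, *J. Statist. Phys.*, **32**, 565–584.

Bingham, N. H. and Dunham, B. (1997). Estimating diffusion coefficients from count data: Einstein–Smoluchowski theory revisited, *Ann. Inst. Statist. Math.*, **49**, 667–679.

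Bingham, N. H. and Pitts, S. M. (1999). Non-parametric estimation for the $M/G/\infty$ queue, *Ann. Inst. Statist. Math.*, **51**, 71–97.

Borell, C. (1974). Convex measures on locally convex spaces, *Ark. Mat.*, **12**, 239–252.

Burkhardt, T. W. (1997). Free energy of a semiflexible polymer in a tube and statistics of a randomly-accelerated particle, *J. Phys. A*, **30**, L167–L172.

Burkhardt, T. W. (2016). First passage of a randomly accelerated particle, arXiv:1603.07017.

Hagan, P. S., Doering, C. R. and Levermore, C. D. (1989*a*). Mean exit times for particles driven by weakly colored noise, *SIAM J. Appl. Math.*, **49**, 1480–1513.

Hagan, P. S., Doering, C. R. and Levermore, C. D. (1989*b*). The distribution of exit times for weakly colored noise, *J. Statist. Phys.*, **54**, 1321–1352.

Hesse, C. H. (1991). The one-sided barrier problem for an integrated Ornstein–Uhlenbeck process, *Comm. Statist. Stochastic Models*, **7**, 447–480.

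Hirota, R. (1971). Exact solution of the Korteweg–de Vries equation for multiple collisions of solitons, *Phys. Rev. Lett.*, **27**, 1192–1194.

Kay, I. and Moses, H. E. (1956). Reflectionless transmission through dielectrics and scattering potentials, *J. Appl. Phys.*, **27**, 1503–1508.

Khoshnevisan, D. and Shi, Z. (1998). Chung's law for integrated Brownian motion, *Trans. Amer. Math. Soc.*, **350**, 4253–4264.

Kuznetsov, A., Kyprianou, A. E. and Pardo, J. C. (2012). Meromorphic Lévy processes and their fluctuation identities, *Ann. Appl. Probab.*, **22**, 1101–1135.

Lelièvre, T., Ramil, M. and Reygner, J. (2022). Quasi-stationary distribution for the Langevin process in cylindrical domains, Part I: existence, uniqueness and long-time convergence, *Stochastic Process. Appl.*, **144**, 173–201.

Marshall, T. W. and Watson, E. J. (1985). A drop of ink falls from my pen… It comes to earth, I know not when, *J. Phys. A*, **18**, 3531–3559.

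Masoliver, J. and Porrà, J. M. (1995). Exact solution to the mean exit time problem for free inertial processes driven by Gaussian white noise, *Phys. Rev. Lett.*, **75**, 189–192.

Olver, F. W. J., Lozier, D. W., Boisvert, R. F. and Clark, C. W. (eds.) (2010). *NIST Handbook of Mathematical Functions*, Cambridge University Press, Cambridge.

Ramil, M. (2022). Explicit two-sided estimates and exact boundary regularity for the kinetic Fokker–Planck equation, arXiv:2209.02378.

Salminen, P., Vallois, P. and Yor, M. (2007). On the excursion theory for linear diffusions, *Japan. J. Math.*, **2**, 97–127.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed., American Mathematical Society, Providence.

Wadati, M. (1974). Bäcklund transformation for solutions of the modified Korteweg–de Vries equation, *J. Phys. Soc. Japan*, **36**, 1498.

Wang, M. C. and Uhlenbeck, G. E. (1945). On the theory of the Brownian motion II, *Rev. Modern Phys.*, **17**, 323–342.
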